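# The Exact Temperature at Which Mean Field Equilibria Become Hard on the Ising Lattice

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean field Q-learning (Yang et al., 2018) seeks Boltzmann policies that are consistent with the mean action of each agent's neighbors. For two actions and $K$-Lipschitz Q-functions, its guarantee for this step needs a temperature $T>K/2$. We determine how far any algorithm can lower this temperature. We consider stateless two-action pairwise games on undirected graphs, in which conformists have coupling at most $J_+$ and contrarians have coupling at most $J_-$ in absolute value. If $T\ge\min(J_+,J_-)$, a two-timescale iteration finds an $\varepsilon$-approximate fixed point of the expected Boltzmann response in time polynomial in the size of the game and $1/\varepsilon$. For every fixed $0<T<\min(J_+,J_-)$, the problem is PPAD-complete at inverse-polynomial accuracy. Hardness holds on the four-neighbor square lattice, with a bounded number of distinct Q-functions, in games that satisfy the saddle-point condition of Yang et al. The constant $K/2$ is therefore optimal unless PPAD can be solved in polynomial time.

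## 1. Introduction

Mean field multi-agent reinforcement learning (Yang et al., 2018) lets each agent respond to one statistic, the average action of its neighbors. Policies determine these averages and the averages determine the policies, so every stage game poses a fixed-point problem. Proposition 1 of that paper addresses the problem by a contraction argument. For two actions, its proof requires $T>K/2$, where $K$ is a Lipschitz constant of the Q-functions. The same paper's Assumption 2 sends $T$ to zero. It is therefore important to know whether a better method could work at lower temperatures.

The failure of contraction does not answer this question. Neither do the standard hardness reductions for equilibria, which simulate circuits through one-way influences (Daskalakis et al., 2009). In the Ising experiment of Yang et al., neighborhoods are symmetric, an agent weights all its neighbors equally, the graph is a square lattice, and responses are smooth.

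In this paper we answer the question within that model, allowing the coupling to depend on the agent. A *conformist* prefers to match its neighbors and a *contrarian* prefers to oppose them. If their couplings are bounded by $J_+$ and $J_-$, then these two numbers are the mean field Curie temperatures of the two kinds, and $K/2=\max(J_+,J_-)$. For stateless two-action games we obtain the following picture.

| Temperature | Equilibria | Finding one to inverse-polynomial accuracy |
|---|---|---|
| $T>\max(J_+,J_-)$ | unique | polynomial time, by contraction |
| $\min(J_+,J_-)\le T\le\max(J_+,J_-)$ | may be multiple | polynomial time (Theorem 1) |
| $0<T<\min(J_+,J_-)$ | may be multiple | PPAD-complete, even on the square lattice (Theorem 2) |

Uniqueness is lost at the higher Curie temperature, whereas tractability is lost at the lower one. The last row is the main result. Its proof tunes small regions of the lattice to their critical point, where they respond to a field by its cube root. Sums of cube roots simulate the constraints of a quadratic min-max problem, and a $3\times3$ block of agents lets two such regions communicate across two others.

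Our results concern the deterministic fixed-point problem, in which sampled actions are replaced by their expectations. They make no claim about the Markov chain of sampled actions or about the Nash limit $T=0$.

## 2. Preliminary

### 2.1 Mean Field Stage Game

There are $N$ agents on an undirected graph with edge set $\mathcal E$ and no isolated vertices. Agent $j$ has neighborhood $\mathcal N(j)$, of size $N^j$, and chooses $a^j\in\{-1,+1\}$. For a vector $m$, write $\bar m_j=\frac1{N^j}\sum_{k\in\mathcal N(j)}m_k$.

We use the pairwise form $Q^j(\boldsymbol a)=\frac1{N^j}\sum_{k\in\mathcal N(j)}Q^j(a^j,a^k)$ of Yang et al. (2018, Eq. 5). After dropping a term that does not depend on $a^j$, and hence does not affect the policy, it reads
$$Q^j(a^j,\bar a^j)=a^j\,(J^j\bar a^j+\theta^j). \tag{1}$$
This is their Ising reward with an agent-dependent coupling. The mean field approximation is exact for it. If $Q^j$ is $K$-Lipschitz in the fraction of neighbors playing $+1$, then $|J^j|\le K/2$.

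Let $m_j$ be the expected action of agent $j$. Define its *gain* $b_j=J^j/T$ and its *field* $h_j=\theta^j/T$. Its Boltzmann response has expected action
$$\mathcal B_j(m)=\tanh(b_j\bar m_j+h_j).$$
An **$\varepsilon$-equilibrium** is a vector $m\in[-1,1]^N$ with $\|m-\mathcal B(m)\|_\infty\le\varepsilon$. Exact fixed points are the logit equilibria of the game (McKelvey & Palfrey, 1995).

Fix rational constants $\beta_+,\beta_-\ge0$, which play the role of $J_+/T$ and $J_-/T$. The problem $\mathrm{MF}(\beta_+,\beta_-)$ asks for an $\varepsilon$-equilibrium. Its input is the graph, rational gains $b_j\in[-\beta_-,\beta_+]$, rational fields, and $1/\varepsilon$ in unary.

### 2.2 Quadratic Min-Max Optimization

We use one external hardness result.

**Lemma 1** (Bernasconi et al., 2026, Theorem 4.1; independently Anagnostides et al., 2026b). *The following problem is PPAD-hard. The input is a symmetric matrix $A\in[-1,1]^{n\times n}$, a vector $g\in[-1,1]^n$, signs $\sigma\in\{\pm1\}^n$, and $\varepsilon_0=1/\mathrm{poly}(n)$. The task is to find $x\in[-1,1]^n$ such that*
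$$\sigma_i(Ax+g)_i\,(x'-x_i)\le\varepsilon_0\qquad\text{for all } i \text{ and all } x'\in[-1,1]. \tag{2}$$

The cited statement concerns approximate stationary points of quadratic min-max problems on $[0,1]^n$, with coefficients in $[-1,1]$. Form (2) follows by an affine change of variables and division of the objective by $O(n)$. The maximizing coordinates are those with $\sigma_i=1$.

## 3. Mean Field Equilibria at Low Temperature

When $\max(\beta_+,\beta_-)<1$, the map $\mathcal B$ is a contraction in the maximum norm. One strong kind of agent already destroys this property. Take a torus of even side, with all $b_j=-\beta<-1$ and $h=0$, and let $m^\circ>0$ solve $m^\circ=\tanh(\beta m^\circ)$. Zero and the two checkerboards of amplitude $m^\circ$ are equilibria, and plain iteration from the constant vector $m^\circ$ oscillates forever. Such games can still be solved efficiently.

**Theorem 1.** *If $\min(\beta_+,\beta_-)\le1$, then $\mathrm{MF}(\beta_+,\beta_-)$ is solvable in polynomial time on all undirected graphs.*

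The algorithm lets the weaker kind equilibrate between damped updates of the other kind. Appendix A gives the details. The rest of this section shows that the hypothesis of Theorem 1 cannot be relaxed.

### 3.1 Cubic Approximation

The equations of a critical region will be cubic. We first show that cubic equations with symmetric couplings are hard.

An instance of **Cubic** consists of:

- positive integers $M$, $R$ and $1/\delta$, in unary;
- signs $\sigma\in\{\pm1\}^M$;
- a symmetric $M\times M$ matrix $W$ and a vector $r$, with entries in $\frac1R\mathbb Z\cap[-R,R]$.

The task is to find $z\in\mathbb Q^M$ with
$$|\sigma_pz_p^3-(Wz+r)_p|\le\delta\qquad\text{for all }p. \tag{3}$$

Cube roots are unbounded, while (2) has box constraints. The next lemma bridges this difference. All cube roots are real.

**Lemma 2.** *Let $0<\mu<1/2$ and $B\ge1$. There is a function*
$$F(t)=\sum_l\tau_l\,\alpha_l\sqrt[3]{\alpha_lt+t_l},\qquad \tau_l\in\{\pm1\},\quad\alpha_l>0,$$
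*such that $|F(t)|\le1+\mu$ for all real $t$, and $|F(t)-\operatorname{sgn}t|\le\mu$ whenever $\mu\le|t|\le B$. The number of terms and all $\alpha_l,|t_l|$ are at most $\mathrm{poly}(B/\mu)$. The coefficients can be computed to inverse-polynomial accuracy in polynomial time.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Cubic is PPAD-hard.*

*Proof.* Take an instance of (2), with $\varepsilon_0\le1$. Apply Lemma 2 with $\mu=\varepsilon_0/(21n)$ and $B=2n+1$. Introduce a variable $z_{il}$ for each coordinate $i$ and each term $l$. Put $x_i=\sum_l\alpha_lz_{il}$ and consider
$$\sigma_i\tau_l\,z_{il}^3=\alpha_l(Ax+g)_i+\sigma_it_l. \tag{4}$$
The coupling between $(i,l)$ and $(i',l')$ is $\alpha_lA_{ii'}\alpha_{l'}$, which is symmetric. Choose an inverse-polynomial $\delta\le1$ with $2\delta^{1/3}\sum_l\alpha_l\le\mu$.

Suppose that (4) holds with residual at most $2\delta$, and write $\xi_i=\sigma_i(Ax+g)_i$. The inequality $|\sqrt[3]u-\sqrt[3]v|\le2^{2/3}|u-v|^{1/3}$ gives
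$$\big|z_{il}-\tau_l\sqrt[3]{\alpha_l\xi_i+t_l}\big|\le2\delta^{1/3},\qquad\text{so}\qquad|x_i-F(\xi_i)|\le\mu.$$
The global bound on $F$ yields $|x_i|\le1+2\mu\le2$. Hence $|\xi_i|\le B$.

Compute a rational $\hat x\in[-1,1]^n$ with $\|\hat x-x\|_\infty\le3\mu$. For every $x'\in[-1,1]$,
$$\sigma_i(A\hat x+g)_i(x'-\hat x_i)\le\xi_i(x'-\hat x_i)+6n\mu.$$
If $|\xi_i|<\mu$, the first term on the right is at most $2\mu$. Otherwise $|\hat x_i-\operatorname{sgn}\xi_i|\le5\mu$, and that term is at most $5\mu B\le15n\mu$. In both cases $\hat x$ satisfies (2).

It remains to round the coefficients. Let (4) have $M$ variables and coefficients bounded by a polynomial $Y\ge1$. For $R\ge Y+1$, replace each coefficient by a multiple of $1/R$ within distance $1/R$, preserving symmetry. Let $z$ solve the rounded system to accuracy $\delta$, and put $Z=\|z\|_\infty$. Then $Z^3\le(Y+1)(MZ+1)+1$, so $Z\le\sqrt{3M(Y+1)}$. The residual of $z$ in (4) is at most $\delta+(MZ+1)/R$. This is at most $2\delta$ for a polynomially large $R$. ∎

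### 3.2 Implementation on the Lattice

Assume that $\beta=\min(\beta_+,\beta_-,2)>1$, and fix an instance of Cubic. We build a game on the square lattice, where $N^j=4$. Constants in $O(\cdot)$ depend only on $\beta$.

**Islands.** Fix an integer $\ell\ge4$ with $\cos(\pi/(2\ell))>1/\beta$, and put $P=4\ell+1$. An *island* is a rectangle with two thin arms:
$$I=\{(x,0):1\le x\le4\ell\}\ \cup\ \{(x,y):\ell<x\le3\ell,\ |y|<\ell\}.$$
Let $A_I$ be its adjacency matrix and $\lambda$ the largest eigenvalue of $A_I$. The island contains a $2\ell\times(2\ell-1)$ grid, so
$$\lambda\ge4\cos\frac{\pi}{2\ell}>\frac4\beta\ge2. \tag{5}$$
This is the only place where $\beta>1$ is needed.

The Perron eigenvector $\psi>0$ is invariant under $x\mapsto P-x$. Normalize it so that $\psi(1,0)=\psi(4\ell,0)=1$. For $s=\pm1$, define
$$\psi_s(x,y)=s^{x+y-1}\psi(x,y).$$
The island is connected and bipartite. Therefore $\lambda\,\mathrm{Id}-sA_I$ is positive semidefinite, and its kernel is spanned by $\psi_s$. Note that $\psi_s(1,0)=1$ and $\psi_s(4\ell,0)=s$.

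**Wires.** Put $n_0=MR$. For $1\le i\le n_0$, *row* $i$ consists of the islands $I+(Pk,Pi)$ with $0\le k\le n_0$. The $n_0$ *columns* are obtained by exchanging the two coordinates.

Distinct islands are disjoint and nonadjacent. This is immediate for parallel islands. For the others, let $|x|_P$ denote the distance from $x$ to $P\mathbb Z$. The quantity $|x|_P-|y|_P$ is at least $1$ on rows and at most $-1$ on columns, and a lattice step changes it by at most $1$.

Each variable $p$ *owns* $R$ rows and $R$ columns. Their islands form *wire* $p$. We use the following notation.

- $\mathcal I$ is the set of all island sites, and $A_{\mathcal I}$ is its adjacency matrix.
- $s_j=\sigma_p$ for each site $j$ of wire $p$.
- $\Psi^p\in\mathbb R^{\mathcal I}$ equals $\psi_{\sigma_p}$ on each island of wire $p$, in that island's coordinates, and is zero elsewhere.

The number
$$\kappa=\frac\lambda3\sum_j(\Psi^p_j)^4$$
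does not depend on $p$. It is at least the number $2R(n_0+1)$ of islands in a wire, and at most a constant times that number.

Choose a polynomially bounded integer $X\ge\max(\kappa,1/\delta)$ that also exceeds a sufficiently large constant. Set
$$\eta=X^{-10},\qquad\rho=X^{-20},\qquad\varepsilon=\rho^4.$$
Each wire has $O(X)$ sites, and $|\mathcal I|=O(X^2)$.

**Junctions.** A row and a column cross at a point $(Pk,Pi)$ with $1\le i,k\le n_0$. The $3\times3$ block around this point is a *junction*:
$$\begin{matrix}\circ&\mathsf n&\circ\\ \mathsf w&\circ&\mathsf e\\ \circ&\mathsf s&\circ\end{matrix}$$
The four *tips* $\mathsf e,\mathsf w,\mathsf n,\mathsf s$ are ends of island arms. The five circles are *links*. Every site that is neither a link nor in an island is *idle*. The central link is adjacent to all four tips. Each corner link is adjacent to two tips and two idle sites.

The crossing rests on the identity
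$$(\mathsf n+\mathsf e+\mathsf s+\mathsf w)^2-(\mathsf n+\mathsf e)^2-(\mathsf e+\mathsf s)^2-(\mathsf s+\mathsf w)^2-(\mathsf w+\mathsf n)^2=-(\mathsf e-\mathsf w)^2-(\mathsf n-\mathsf s)^2 .$$
Each square on the left can be supplied by one link. We now define the variant that we need.

A junction has *type* $(p,q)$ if $p$ owns its row and $q$ owns its column. There are $R^2$ junctions of each type. Assign them numbers $\omega\in\{0,\pm1\}$ whose sum over type $(p,q)$ is $RW_{pq}$. Define symmetric matrices $\Lambda$ and $\Omega$ on $\mathcal I$ by
$$u^\top\Lambda u=\sum_{\text{junctions}}\Big[(u_{\mathsf e}-\sigma_pu_{\mathsf w})^2+(u_{\mathsf n}-\sigma_qu_{\mathsf s})^2+\mathbf 1_{p=q}(u_{\mathsf e}-u_{\mathsf n})^2\Big],$$
$$u^\top\Omega u=\frac\kappa R\sum_{\text{junctions}}\omega\,u_{\mathsf e}u_{\mathsf n}.$$
Each square in $\Lambda$ involves only one wire, so
$$\Gamma=-\eta\operatorname{diag}(s)\Lambda+\rho^2\Omega$$
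is symmetric. Its entries are $O(\eta)$. For every choice of signs, $\Gamma_{\mathsf{ew}}=\Gamma_{\mathsf{ns}}=\eta$.

Give each central link $v$ the weight $\eta_v=\eta$. Give a corner link $v$ adjacent to tips $j,k$ the weight $\eta_v=\Gamma_{jk}-\eta$. Let $\mathbf 1_v$ be the indicator vector of the tips adjacent to $v$. Then $\sum_v\eta_v\mathbf 1_v\mathbf 1_v^\top$ agrees with $\Gamma$ off the diagonal. Hence
$$\sum_v\eta_v\mathbf 1_v\mathbf 1_v^\top=\Gamma+\operatorname{diag}(\gamma), \tag{6}$$
where $\gamma_j=O(\eta)$ at the tips of junctions and $\gamma_j=0$ elsewhere.

**Fields.** Assign numbers $\nu\in\{0,\pm1\}$ to the junctions of type $(p,p)$, with sum $Rr_p$. The *field site* of such a junction is the island site at offset $(3,0)$ from its center. There, put
$$f_j=\frac{\rho^3\kappa\,\nu}{R\,\psi(3,0)}.$$
Put $f_j=0$ at all other island sites.

On its own wire, $\Psi^p$ equals $1$ at the tips $\mathsf e$ and $\mathsf n$, equals $\sigma_p$ at the tips $\mathsf w$ and $\mathsf s$, and equals $\psi(3,0)$ at field sites. It follows that
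$$\Lambda\Psi^p=0,\qquad(\Psi^p)^\top\Omega\Psi^q=\kappa W_{pq},\qquad(\Psi^p)^\top f=\rho^3\kappa\,r_p. \tag{7}$$

**The game.** For $j\in\mathcal I$, put $d_j=s_j\lambda+\gamma_j$. The agents are as follows.

| Site | Gain | Field |
|---|---|---|
| island site $j$ | $4/d_j$ | $f_j/d_j$ |
| link $v$ | $4\eta_v$ | $0$ |
| idle | $0$ | $0$ |

By (5), every $|b_j|+|h_j|$ is below $\beta$ by a constant margin. The construction fits in any square torus of side at least $P(n_0+2)$, with all additional sites idle.

### 3.3 Proof of Hardness

For each variable $p$, fix an east tip $j_p$ in one of its rows.

**Lemma 4.** *If $m$ is any $\varepsilon$-equilibrium of this game, then $z_p=m_{j_p}/\rho$ satisfies (3).*

*Proof.* Put $\hat m=\mathcal B(m)$. Then $\|\hat m-m\|_\infty\le\varepsilon$, and $\hat m$ vanishes at idle sites. Let $u$ be the restriction of $\hat m$ to $\mathcal I$, and let $U=\|u\|_\infty$.

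*Step 1: eliminating the links.* Since $\tanh$ is $1$-Lipschitz and $|\tanh t-t|\le|t|^3/3$, every link satisfies
$$\hat m_v=\eta_v\,\mathbf 1_v^\top u+O(\eta^3U^3+\varepsilon).$$
Every island site satisfies
$$d_j\operatorname{artanh}u_j=\sum_{k\in\mathcal N(j)}\hat m_k+f_j+O(\varepsilon).$$
Substitute the first equation into the second, apply (6), and multiply by $s_j$. With
$$\varphi(t)=\operatorname{artanh}t-t,\qquad H=\lambda\,\mathrm{Id}-\operatorname{diag}(s)A_{\mathcal I}+\eta\Lambda,$$
the result is
$$|d_j|\,\varphi(u_j)+(Hu)_j=s_j(\rho^2\Omega u+f)_j+O(\eta^3U^3+\varepsilon). \tag{8}$$
The matrix $H$ is symmetric and positive semidefinite, and $H\Psi^p=0$ for every $p$.

*Step 2: every equilibrium is small.* Multiply (8) by $u_j$ and sum over $\mathcal I$. We have $t\varphi(t)\ge t^4/3$ on $(-1,1)$ and $|d_j|\ge1$. Also $\|\Omega u\|_\infty\le XU$ and $\|f\|_\infty=O(\rho^3X)$. Therefore
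$$\tfrac13U^4+u^\top Hu=O\!\Big(X^2U\big(\rho^2XU+\rho^3X+\eta^3U^3+\varepsilon\big)\Big).$$
The term $X^2\eta^3U^4$ can be absorbed on the left, which leaves
$$\tfrac14U^4+u^\top Hu=O\big(X^3(\rho^2U^2+\rho^3U)\big).$$
If $U\ge\rho$, this gives $U=O(\rho X^{3/2})$. Thus, in all cases,
$$U\le\rho X^2,\qquad \mathcal D:=u^\top Hu=O(\rho^4X^7). \tag{9}$$

*Step 3: each wire carries one number.* The quantity $\mathcal D$ is a sum of nonnegative terms, one for each island and one for each square in $\eta\Lambda$.

The two matrices $\lambda\,\mathrm{Id}\mp A_I$ are fixed, so their smallest nonzero eigenvalues are positive constants. On each island we therefore have, entrywise,
$$u=y\,\psi_s+O(\sqrt{\mathcal D}),$$
where $y$ is the value of $u$ at the site with island coordinates $(1,0)$.

Each square in $\Lambda$ is at most $\mathcal D/\eta$. So the amplitudes $y$ of two islands joined by such a square differ by $O(\sqrt{\mathcal D/\eta})$. These squares connect all islands of wire $p$: they join consecutive islands in each row and column, and they join each row of $p$ to each column of $p$. A wire has at most $X$ islands, and (9) gives
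$$X\sqrt{\mathcal D/\eta}=O(\rho^2X^{19/2})=O(\rho X^{-10}).$$
Since $|m_{j_p}-u_{j_p}|\le\varepsilon$, we conclude that, entrywise,
$$u=\rho\sum_pz_p\Psi^p+O(\rho X^{-10}),\qquad|z_p|\le2X^2. \tag{10}$$

*Step 4: the amplitudes solve the cubic system.* We have $|d_j|=\lambda+O(\eta)$ and $\varphi(t)=t^3/3+O(|t|^5)$ near zero. For $j$ in wire $p$, equations (9) and (10) give
$$|d_j|\varphi(u_j)=\frac\lambda3\big(\rho z_p\Psi^p_j\big)^3+O\!\Big(\rho^3\big(\eta X^6+\rho^2X^{10}+X^{-6}\big)\Big).$$
The error is $O(\rho^3X^{-4})$. Similarly,
$$\rho^2(\Omega u)_j=\rho^3\sum_qz_q(\Omega\Psi^q)_j+O(\rho^3X^{-9}).$$
The error term in (8) is $O(\rho^3X^{-20})$.

Multiply (8) by $\Psi^p_j$ and sum over the $O(X)$ sites of wire $p$. The term containing $H$ vanishes. By (7) and the definition of $\kappa$,
$$\kappa\rho^3z_p^3=\sigma_p\,\kappa\rho^3(Wz+r)_p+O(\rho^3X^{-3}).$$
Since $\kappa\ge1$, the residual in (3) is $O(X^{-3})$. For large $X$ this is at most $1/X\le\delta$. ∎

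We can now state the main result. A profile $\boldsymbol\pi_*$ is a *saddle point* if no agent can raise its payoff by deviating, and no joint deviation of the other agents can lower that payoff. This is the second alternative in Assumption 3 of Yang et al. (2018).

**Theorem 2.** *Fix $\beta_+,\beta_->1$. Then $\mathrm{MF}(\beta_+,\beta_-)$ is PPAD-complete. For every fixed $c>0$, it remains PPAD-hard under all of the following restrictions:*

1. *the graph is a square torus with four nearest neighbors;*
2. *the required accuracy is $N^{-c}$;*
3. *there are fewer than $200$ distinct pairs $(b_j,h_j)$, and each satisfies $|b_j|+|h_j|\le\min(\beta_+,\beta_-)$;*
4. *the game (1) has a saddle point.*

*Proof.* For membership, replace $\tanh$ by a rational piecewise linear function into $[-1,1]$ with uniform error at most $\varepsilon/2$. The resulting map of the cube is Lipschitz and computable in polynomial time. Finding an $\varepsilon/2$-approximate fixed point of such a map is in PPAD (Etessami & Yannakakis, 2010).

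For hardness, apply Section 3.2 to an instance from Lemma 3. Choose the torus large enough to contain the construction and to satisfy $N^{-c}\le\varepsilon/2$. Its size is polynomial.

The entries of $\psi$ and the number $\lambda$ are fixed algebraic constants. We can therefore round every gain and field to a rational within $\varepsilon/4$ in polynomial time, preserving zeros and equal values. An $N^{-c}$-equilibrium of the rounded game is an $\varepsilon$-equilibrium of the original game. By Lemma 4 it yields a solution of Cubic.

For restriction 3, the parameters of a junction's nine agents depend only on $(\sigma_p,\sigma_q,\mathbf 1_{p=q},\omega)$. This tuple has at most $18$ values. The other island sites contribute at most six pairs, and idle sites contribute one. The total is at most $169$. The constant margin in the bound on $|b_j|+|h_j|$ survives rounding.

For restriction 4, let $j$ be a field site, and let $k$ be the idle site at offset $(3,1)$ from the center of its junction. Since $\ell\ge4$, the only non-idle neighbor of $k$ is $j$. Set $m_k^*=-4h_j/b_j$, which lies in $[-1,1]$. Do this for every field site, and set all other coordinates of $m^*$ to zero. Let $\boldsymbol\pi_*$ be the product policy with mean $m^*$.

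Every non-idle agent has $b_j\bar m^*_j+h_j=0$, so all its deviations earn zero. It also has $m_j^*=0$, so it earns zero under $\pi^j_*$ whatever the others do. Idle agents always earn zero. Thus $\boldsymbol\pi_*$ is a saddle point. ∎

**Corollary 1.** *Fix rational $K,T>0$. Consider stateless two-action pairwise games on undirected graphs, with Q-functions that are $K$-Lipschitz in the fraction of neighbors playing $+1$. Finding an $\varepsilon$-equilibrium, with $1/\varepsilon$ in unary, takes polynomial time if $T\ge K/2$. It is PPAD-complete if $T<K/2$.*

*Proof.* Apply Theorems 1 and 2 with $\beta_+=\beta_-=K/(2T)$. ∎

By restriction 3, the hard Q-functions are also $K$-Lipschitz in the agent's own action, encoded as $0$ or $1$. The lower bound therefore applies whichever argument the Lipschitz hypothesis of Yang et al. is imposed on.

It also applies to model-free learning, because the rewards (1) can be simulated. Suppose that a learner, at some fixed $T<K/2$, returned an $N^{-c}$-equilibrium of every such game in polynomial time with probability at least $2/3$. Then every problem in PPAD would have a randomized polynomial-time algorithm.

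## 4. Related Work

High-temperature contraction is a common route to guarantees in mean field learning (Yang et al., 2018; Cui & Koeppl, 2021). Wang (2026) gives sharp spectral conditions for uniqueness and global convergence of logit responses. Such conditions do not decide whether a different algorithm works beyond them. Yardim et al. (2024) prove PPAD-completeness for mean field games whose state spaces encode circuits. Jain et al. (2018) study the complexity of the mean field free energy. Arditti et al. (2021) study pure equilibria and best-response dynamics in networks of conformists and contrarians.

The closest lower bounds concern min-max optimization. Bernasconi & Castiglioni (2026) proved PPAD-hardness with product constraints. Bernasconi et al. (2026) and Anagnostides et al. (2026b) extended it to quadratics and to two-team zero-sum polymatrix games. Our proof uses their theorem as Lemma 1. Those results are for unregularized equilibria with edge-dependent payoffs. Theorem 2 holds at a fixed positive temperature, on a square lattice, for agents that weight all their neighbors equally, and Theorem 1 shows that its temperature range is optimal. We know of no earlier PPAD-hardness result with these restrictions.

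For approximate counting in the hard-core model, the computational threshold is the uniqueness threshold (Weitz, 2006; Sly, 2010). Anagnostides et al. (2026a) find a PPAD transition at the contraction threshold in performative prediction. In our setting, the two thresholds separate whenever $J_+\ne J_-$.

Several ingredients of the proofs have precedents.

- The cubic response at a critical point is classical Landau theory.
- Kroer et al. (2026) encode a quartic in the fourth-order expansion of a market potential, and confine equilibria near the expansion point, to prove CLS-hardness.
- The row-and-column layout follows minor embeddings used in quantum annealing (Choi, 2011).
- The junction is a classical analogue of the crossing gadget of Oliveira & Terhal (2008).
- Theorem 1 applies the standard envelope argument for nonconvex-concave optimization (Lin et al., 2020) to the mean field free energy.

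## 5. Conclusions

For stateless two-action pairwise games on undirected graphs, mean field equilibria can be computed to inverse-polynomial accuracy as long as one kind of agent is at or above its Curie temperature. Once both kinds may be below it, the problem is PPAD-complete, even on the square lattice. In particular, the threshold $K/2$ of Yang et al. cannot be lowered for any polynomial-time method unless PPAD is tractable.

Our reduction uses small amplitudes in an essential way. Whether the lattice problem remains hard at constant accuracy is left open.

## Appendix A. The two-timescale algorithm and proof of Theorem 1

Choose a kind whose gain bound is at most $1$ and call its agents *fast*. Agents of gain zero are also fast. The remaining agents are *slow*. Let $\varsigma\in\{\pm1\}$ be the sign of the slow kind. In this appendix, put $\beta=\max(1,\beta_+,\beta_-)$ and $\mu=\varepsilon/4$, where we may assume $\varepsilon\le1$.

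**Preprocessing.** Move each gain by at most $\mu$ so that slow agents have $\varsigma b_j\in[\mu,\beta]$ and fast agents have $-\varsigma b_j\in[\mu,1-\mu]$. Then clip each field to $|h_j|\le\beta+1/\mu$. Clipping changes $\mathcal B_j$ by at most $1-\tanh(1/\mu)\le\mu$. It therefore suffices to find a $2\mu$-equilibrium of the modified game.

Write $m=(x,y)$ for the slow and fast coordinates.

**Algorithm 1.** Start from $x=0$, put $\alpha=\mu/(4\beta)$, and repeat:

1. With $x$ frozen, iterate the fast agents' responses. This map is a $(1-\mu)$-contraction. Let $y(x)$ be its fixed point.
2. Put $v=\mathcal B_{\rm slow}(x,y(x))-x$. If $\|v\|_\infty\le\mu$, return $(x,y(x))$.
3. Replace $x$ by $x+\alpha v$.

**The potential.** Let $S(t)=\int_0^t\operatorname{artanh}(t')\,dt'$. It is continuous on $[-1,1]$, with $0\le S\le\log2$ and $S''\ge1$. Define
$$\Phi(m)=\varsigma\Big[\sum_{\{j,k\}\in\mathcal E}m_jm_k+\sum_j\frac{N^j}{b_j}\big(h_jm_j-S(m_j)\big)\Big].$$
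Use the norm $\|w\|^2=\sum_jN^jw_j^2$. The adjacency matrix $A_G$ of the graph satisfies $|w^\top A_Gw'|\le\|w\|\,\|w'\|$.

The Hessian of $\Phi(x,\cdot)$, evaluated in a direction $w$, is at least $\big(\frac1{1-\mu}-1\big)\|w\|^2\ge\mu\|w\|^2$. Its gradient vanishes at $y_0=y(x)$. Hence $V(x):=\min_y\Phi(x,y)=\Phi(x,y_0)$, and
$$\Phi(x,y)\ge V(x)+\tfrac\mu2\|y-y_0\|^2.$$
The interaction between $x$ and $y$ is bilinear. So for all $x'$ and $y$,
$$\Phi(x',y)\ge\Phi(x',y_0)+\tfrac\mu2\|y-y_0\|^2-\|x'-x\|\,\|y-y_0\|.$$
Minimizing over $y$ gives
$$V(x')\ge\Phi(x',y_0)-\frac{\|x'-x\|^2}{2\mu}. \tag{11}$$

**Progress.** Take $x'=x+\alpha v$ and $m=(x,y_0)$. For each slow agent $j$, the function
$$g_j(t)=(b_j\bar m_j+h_j)t-S(t)$$
is $1$-strongly concave, with maximum at $x_j+v_j$. Consequently,
$$g_j(x_j')-g_j(x_j)\ge\alpha\big(g_j(x_j+v_j)-g_j(x_j)\big)\ge\alpha v_j^2/2.$$
Expanding the quadratic part of $\Phi$ yields
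$$\Phi(x',y_0)-V(x)\ge\sum_{j\ \rm slow}\frac{N^j}{|b_j|}\big(g_j(x'_j)-g_j(x_j)\big)-\frac{\alpha^2}2\|v\|^2\ge\Big(\frac\alpha{2\beta}-\frac{\alpha^2}2\Big)\|v\|^2.$$
Together with (11), this shows that
$$V(x')-V(x)\ge\Big(\frac\alpha{2\beta}-\frac{\alpha^2}\mu\Big)\|v\|^2=\frac{\mu}{16\beta^2}\|v\|^2.$$
Every update therefore raises $V$ by at least $\mu^3/(16\beta^2)$. Since $|\Phi|=O(\beta|\mathcal E|/\mu^2)$, there are $O(\beta^3|\mathcal E|/\mu^5)$ updates.

**Finite precision.** The function $\operatorname{artanh}$ is square integrable on $(-1,1)$, so $S$ is $\frac12$-Hölder. Thus $\Phi$ and $V$ are $\frac12$-Hölder with polynomial constants.

Compute $y(x)$, $v$ and the next iterate to a sufficiently small inverse-polynomial accuracy, keeping all iterates in the cube. Stop when the computed $v$ has maximum norm at most $3\mu/2$. Each update then retains half of the increase above, and the output is a $2\mu$-equilibrium. The contraction in step 1 reaches the required accuracy in polynomially many iterations. ∎

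## Appendix B. Proof of Lemma 2

Define the odd function
$$\chi(t)=2\sqrt[3]t-\sqrt[3]{t+1}-\sqrt[3]{t-1}.$$
It is positive for $t>0$. For $t\ge1$, this follows from strict concavity of the cube root on $[0,\infty)$. For $0<t<1$, it follows from $\sqrt[3]{1+t}\le\sqrt[3]{1-t}+\sqrt[3]{2t}$.

We have $\chi(t)=O(t^{1/3})$ as $t\downarrow0$ and $\chi(t)=O(t^{-5/3})$ as $t\to\infty$. The derivative $\chi'$ has integrable singularities at $0$ and $1$, and is $O(t^{-8/3})$ at infinity. Thus $\tilde\chi(v)=\chi(e^v)$ has finite total variation and satisfies $0<\tilde\chi(v)=O(e^{-|v|/3})$.

Let $c_0=\int_{\mathbb R}\tilde\chi>0$. A Riemann sum differs from the integral by at most the mesh times the total variation. So for $0<\Delta<1$, uniformly in $v$,
$$\Delta\sum_{k\in\mathbb Z}\tilde\chi(v+k\Delta)=c_0+O(\Delta). \tag{12}$$

Choose an integer $k_0$ with $0\le k_0-\Delta^{-1}\log\big(B/(\mu\Delta^3)\big)\le2$, and put
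$$F_0(t)=\Delta\sum_{|k|\le k_0}\chi(e^{k\Delta}t).$$
By positivity and (12), $0<F_0(t)\le c_0+O(\Delta)$ for every $t>0$. If $\mu\le t\le B$, then $|\log t|\le\log(B/\mu)$. In that range, the terms of (12) omitted from $F_0$ contribute
$$O\big((B/\mu)^{1/3}e^{-k_0\Delta/3}\big)=O(\Delta).$$
Hence $F_0(t)=c_0+O(\Delta)$ on $[\mu,B]$, and in particular at $t=1$.

Take $\Delta$ to be a sufficiently small absolute constant times $\mu$, and set $F=F_0/F_0(1)$. Since $F$ is odd, it satisfies both required bounds.

Finally, $k_0$ and $e^{k_0\Delta}$ are polynomial in $B/\mu$. So $F$ is a sum of polynomially many terms $a\sqrt[3]{t-t'}$, with $|a|$ and $|t'|$ polynomially bounded. With $\alpha=|a|^{3/4}$, each term equals
$$\operatorname{sgn}(a)\,\alpha\sqrt[3]{\alpha t-\alpha t'},$$
which is the required form. The coefficients are given by explicit formulas in exponentials and roots, and $F_0(1)$ is bounded away from zero. They can therefore be approximated in polynomial time. ∎
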